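# On the Worst-Case Accuracy of Low-Order Predictions of Group Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions predict the effect of removing a group of training points by summing over its members. Koh et al. (2019) found that these predictions track retraining much better than their bounds, stated in terms of the curvature ratio $\kappa=\sigma_{\max}/\lambda$, can explain. How much can any bound in terms of $\kappa$ give? We remove each point independently with probability $\alpha$ and allow any predictor of the retrained parameters that has degree $p$ in the removal indicators. Error is the expected excess retraining objective, relative to that of the original model.

For quadratic losses, and hence for the one-step Newton approximation, the worst-case error of the best predictor is exactly
$$\operatorname{sech}^2(p\gamma),\qquad\text{where}\quad \sinh^2\gamma=\frac{1+\kappa}{\alpha(1-\alpha)\kappa^2}.$$
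The lower bound comes from explicit ridge regression datasets. It implies that, for quadratic losses, no distribution over groups is harder in the worst case than a uniformly random subset. For general convex losses with a global curvature ratio $\kappa$ above an absolute constant, and $\alpha\le 1/2$, the worst-case error is $\min\{1,\sqrt\kappa/p\}$ up to a factor $O(\log\kappa)$. Thus the exponential convergence and the benefit of small $\alpha$ are both lost outside the quadratic case.

## 1 Introduction

Influence functions (Hampel, 1974; Koh and Liang, 2017) replace retraining by a sum: each training point is assigned a vector, and a group is assigned the sum of its members' vectors. Koh, Ang, Teo and Liang (2019) observed that this sum correlates strongly with the actual effect of a group, even one containing a constant fraction $\alpha$ of the data.

Their analysis passes through the one-step Newton approximation. In restricted settings, it confines the predicted and Newton effects to a cone whose width depends on $\kappa=\sigma_{\max}/\lambda$, the largest eigenvalue of the loss Hessian divided by the regularization strength. The cone is too wide to account for their experiments, and it does not narrow as $\alpha$ decreases. Their counterexamples use specially chosen groups and concern only the influence function.

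This leaves several routes to a stronger guarantee. One could draw the groups at random, choose better scores, or add interactions between pairs, triples and larger sets of points. How far do these routes lead when they are all taken together?

In this paper, we answer the question exactly for quadratic losses, with error measured by the excess retraining objective. In the corresponding inner product, the best order-$p$ predictor always has correlation at least $\tanh(p\gamma)$ with the actual change in parameters, and this constant cannot be raised for any $p$, $\alpha$ or $\kappa$. For $1/\kappa\le\alpha\le1/2$, interactions of order $\Theta(\sqrt{\alpha\kappa})$ are therefore necessary and sufficient to guarantee error $1/2$. The case $p=1$ gives explicit additive scores with the optimal guarantee. The influence function, multiplied by the best scalar, matches that guarantee only at $\alpha=1/2$. We also bound the Pearson correlation of test predictions, pooled over isotropic test points.

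Koh et al. close with the hope that the first two derivatives of the loss are enough to understand group effects. We show that the worst case behaves differently. Under a global curvature bound with $\kappa\ge2$, order $O(\varepsilon^{-1}\sqrt\kappa\log\kappa)$ achieves error $\varepsilon$ for all convex losses, whatever the sample size and dimension. For large $\kappa$ and $\alpha\le 1/2$, we construct convex losses for which this is tight up to the logarithm, even when $\alpha$ is so small that the Newton approximation is nearly additive.

## 2 Background and problem setup

We are given convex, twice continuously differentiable losses $\ell_1,\dots,\ell_n$ on $\mathbb R^d$ and a regularization strength $\lambda>0$. A group is a vector $w\in\{0,1\}^n$, where $w_i=1$ means that point $i$ is removed. Write
$$L_w(\theta)=\sum_{i=1}^n(1-w_i)\ell_i(\theta)+\frac\lambda2|\theta|^2,\qquad \theta(w)=\arg\min_\theta L_w(\theta),\qquad \hat\theta=\theta(0).$$
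Unless stated otherwise, the $w_i$ are independent Bernoulli($\alpha$) variables with $0<\alpha<1$.

**Assumption 1 (Curvature ratio $\kappa>0$).** There are matrices $H_i$ such that $\nabla^2\ell_i(\theta)\preceq H_i$ for all $\theta$, and $H=\sum_iH_i\preceq\kappa\lambda I$.

For quadratic losses we take $H_i=\nabla^2\ell_i$. The assumption then reads $\sigma_{\max}/\lambda\le\kappa$, where $\sigma_{\max}$ is the largest eigenvalue of $H$. Ridge regression is the case $\ell_i(\theta)=\frac12(x_i^\top\theta-y_i)^2$. For logistic regression one can take $H_i=x_ix_i^\top/4$.

### 2.1 Low-order predictors

Let $g_i=\nabla\ell_i(\hat\theta)$ and $K(w)=\nabla^2L_w(\hat\theta)$. The influence function predicts the parameter change $K(0)^{-1}\sum_iw_ig_i$. The Newton approximation (Pregibon, 1981) predicts $K(w)^{-1}\sum_iw_ig_i$, which is exact retraining for the second-order expansions of the losses at $\hat\theta$. Our results for quadratic losses therefore describe the Newton approximation of any model, with $\sigma_{\max}$ computed at $\hat\theta$ and error measured in the expanded objective.

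An *order-$p$ predictor* is a map $P:\{0,1\}^n\to\mathbb R^d$ whose coordinates are polynomials of degree at most $p$. Its coefficients may depend arbitrarily on the dataset and the group distribution. Order 1 covers all additive attributions, with an intercept. Define
$$\operatorname{Err}(P)=\mathbb E\big[L_w(P(w))-L_w(\theta(w))\big],\qquad R_p=\frac{\min_{\deg P\le p}\operatorname{Err}(P)}{\operatorname{Err}(\hat\theta)}.$$
We exclude the trivial case of a zero denominator, here and below. The ratio $R_p\in[0,1]$ is the share of the group effect that order $p$ cannot explain.

For quadratic losses, $2\operatorname{Err}(P)$ is the squared distance from $P$ to $\theta(\cdot)$ in the inner product $\mathbb E[F(w)^\top K(w)F'(w)]$. Hence $\sqrt{1-R_p}$ is the largest uncentered correlation, in this inner product, between a predicted and the actual parameter change. In ridge regression, $2\operatorname{Err}(\hat\theta)$ is the mean of a regularized form of the group diagnostic MDFFIT (Belsley et al., 1980).

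Throughout, we use the constants
$$s=\sqrt{\alpha(1-\alpha)},\qquad a=1+(1-\alpha)\kappa,\qquad b=1+\alpha\kappa,\qquad \rho=\frac{s\kappa}{\sqrt{ab}}.$$
Since $ab=1+\kappa+s^2\kappa^2$, we have $\rho=\operatorname{sech}\gamma$, where $\gamma=\gamma_\alpha>0$ is defined by $\sinh\gamma=\sqrt{1+\kappa}/(s\kappa)$.

### 2.2 Relation to prior work

Error bounds for group removal have mostly concerned particular estimators. Giordano et al. (2019) analyze higher-order Taylor expansions in the weights, and Basu et al. (2020) and Heo et al. (2026) propose second-order corrections. Rubinstein and Hopkins (2026) obtain nearly matching bounds for influence and the Newton step in logistic regression with Gaussian features, when the dimension and group size are well below $\sqrt n$. Hu et al. (2024) and Huang et al. (2024) give regression examples where additive scores miss the most influential group. Our upper bounds make no distributional assumption on the data, and our lower bounds apply to typical groups and to every predictor of a given order.

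The closest framework is that of Saunshi et al. (2023). They identify the residual of the best linear datamodel (Ilyas et al., 2022) with the Fourier weight above degree one, and bound it by a noise stability that must be assumed or estimated. We determine what curvature alone forces, at every degree.

Several of our tools are borrowed. The quadratic upper bound combines Chebyshev iteration (Golub and Varga, 1961) with block-diagonal preconditioning in a polynomial basis (Powell and Elman, 2009). Bounding the preconditioned spectrum through small matrices follows Kubínová and Pultarová (2020), and geometric decay of polynomial coefficients is known for affine parametric equations (Bachmayr et al., 2017). The tridiagonal recurrence in our lower bound recalls the hard instances for gradient methods (Nesterov, 2004). Those instances restrict the number of gradient evaluations. Here the predictor knows the whole dataset, so the construction must force each step of the recurrence to raise the degree in $w$. The convex upper bound uses the standard noise operator (O'Donnell, 2014).

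## 3 Group effects on a constructed dataset

To make high-order terms matter, we pass a signal down a tree so that each step multiplies it by a new centered removal indicator
$$\chi_i=(w_i-\alpha)/s.$$

**Dataset construction.** Set $\lambda=1$. Fix a depth $D$ and weights $c_1,\dots,c_D>0$, and put $c_0=c_{D+1}=0$. Take the complete $m$-ary tree of depth $D$, and let $\operatorname{avg}_j$ denote the average over nodes $v$ at depth $j$. Give real functions $t$ on the nodes the Euclidean norm
$$|t|^2=\sum_{j=0}^D\nu_j\operatorname{avg}_j t_v^2,\qquad \nu_j=\frac{c_{j+1}}a+\frac{c_j}b .$$
The parameter space $\Theta$ consists of the functions that sum to zero over the children of each internal node. An orthonormal basis identifies it with $\mathbb R^d$, where $d=m^D$.

For a node $v$ at depth $j\ge1$ with parent $u$, let $e_v(t)=t_u/\sqrt a+t_v/\sqrt b$. Create one training point with label $0$ and with feature vector $x_v\in\Theta$ given by
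$$\langle x_v,t\rangle=\sqrt{\kappa c_jm^{-j}}\;e_v(t).$$
The cross terms $t_ut_v$ cancel over siblings, so
$$\sum_{j=1}^Dc_j\operatorname{avg}_j e_v(t)^2=|t|^2\qquad(t\in\Theta).\tag{1}$$
Thus $H=\kappa I$. Finally, add two *source* points $+$ and $-$ with losses $\pm\beta t_{\rm root}$, where $\beta>0$. They cancel, so $\hat\theta=0$.

The sources are limits of ordinary regression points. Replace their losses by $\frac12(\delta t_{\rm root}\pm\beta/\delta)^2$, and multiply each $x_v$ by $(1-2\delta^2/(\kappa\nu_0))^{1/2}$. For small $\delta>0$, this is a ridge regression dataset with $H\preceq\kappa I$. At fixed $m$, its finitely many strongly convex quadratics $L_w$ converge, up to additive constants, as $\delta\to0$. The error ratios we study converge with them, so it suffices to analyze linear sources.

**Results.** Let $\pi_v$ be the product of the variables $\chi$ over the non-root nodes on the path to $v$, including $v$ itself, with $\pi_{\rm root}=1$. Let $\xi=w_+-w_-$. For $z=(z_0,\dots,z_D)$, define $t^z_v=z_j\pi_v$ at depth $j$, and
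$$(\Lambda z)_j=c_{j+1}(z_j-\rho z_{j+1})+c_j(z_j-\rho z_{j-1}).$$

**Lemma 1.** *If $\Lambda z=(\beta,0,\dots,0)$, then $\mathbb E|\theta(w)-\xi t^z|^2=O(1/m)$ as $m\to\infty$ with the other parameters fixed.*

In the limit, the coordinates at depth $j$ are pure interactions of order $j+1$. The weights $c_j$ control how the group effect is divided among the orders.

## 4 Theoretical analysis

We first show that the tree is extremal among quadratic problems. We then turn to the influence function, to test predictions, and to general convex losses. All proofs are in Appendix A.

### 4.1 The exact worst-case error for quadratic losses

**Theorem 1.** *Let $\kappa>0$, $0<\alpha<1$ and $p\ge1$.*

*(a) For quadratic losses satisfying Assumption 1, $R_p\le\operatorname{sech}^2(p\gamma_\alpha)$.*

*(b) For every $\varepsilon>0$, some ridge regression dataset with $\sigma_{\max}/\lambda\le\kappa$ has $R_p\ge\operatorname{sech}^2(p\gamma_\alpha)-\varepsilon$.*

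Order $p$ therefore guarantees error at most $\varepsilon<1$ if and only if $p\ge\operatorname{arccosh}(\varepsilon^{-1/2})/\gamma_\alpha$. For $1/\kappa\le\alpha\le1/2$ and $\varepsilon\le1/2$, this threshold is $\Theta(\sqrt{\alpha\kappa}\log(1/\varepsilon))$.

Koh et al. used coherent groups in their experiments because they expected random ones to be easy. Over all datasets, random groups are as hard as any.

**Corollary 1.** *For quadratic losses satisfying Assumption 1 and any distribution of $w$ on $\{0,1\}^n$, $R_p\le\operatorname{sech}^2(p\gamma_{1/2})$. The supremum over datasets equals this bound when $w$ is uniform.*

### 4.2 The relationship between influence and the best additive predictor

At $p=1$, the worst-case error is $s^2\kappa^2/(1+\kappa+s^2\kappa^2)$. With $M=\lambda I+(1-\alpha)H$, the proof shows that this guarantee is met by
$$P(w)=\hat\theta+\alpha M^{-1}\sum_ig_i+\sum_i(w_i-\alpha)\big(M-(1-2\alpha)H_i\big)^{-1}g_i.\tag{2}$$
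As $\alpha\to0$, this becomes the rescaled influence function of Rubinstein and Hopkins (2025). The factor $1-\alpha$ plays the role of the second rescaling in Rubinstein and Hopkins (2026). At $\alpha=1/2$, the predicted change is twice the influence computed with damping $2\lambda$.

The ordinary influence function gains nothing from small $\alpha$, even if its underestimation is corrected by the best scalar for the dataset.

**Proposition 1.** *Let $P_t(w)=\hat\theta+tK(0)^{-1}\sum_iw_ig_i$. For every $0<\alpha<1$, the supremum of $\min_t\operatorname{Err}(P_t)/\operatorname{Err}(\hat\theta)$ over ridge regression datasets with $\sigma_{\max}/\lambda\le\kappa$ is $\kappa^2/(2+\kappa)^2=\operatorname{sech}^2\gamma_{1/2}$.*

This is the classical Kantorovich constant, and its upper bound follows from the spectral estimate behind the cone of Koh et al. For $\kappa=100$ and $\alpha=1\%$, the guaranteed correlation is about $0.20$ for influence and $0.71$ for (2). No additive method can guarantee more than (2).

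### 4.3 The correlation of predicted and actual effects on a test point

Let $x$ be a test point independent of $w$ with $\mathbb E xx^\top=I$. Define $r_p\ge0$ by
$$1-r_p^2=\frac{\mathbb E_x\min_{\deg f\le p}\mathbb E_w\big(x^\top\theta(w)-f(w)\big)^2}{\mathbb E_x\operatorname{Var}_w\big(x^\top\theta(w)\big)}.$$
This is the best Pearson correlation available at order $p$, when effects are centered for each test point and then pooled.

**Proposition 2.** *For quadratic losses satisfying Assumption 1, $r_p\ge\tanh(p\gamma_{1/2})$. For every $0<\alpha<1$, $p\ge 1$ and $\varepsilon>0$, some ridge regression dataset with $\sigma_{\max}/\lambda\le\kappa$ has $r_p\le\tanh(2p\gamma_\alpha)+\varepsilon$.*

For fixed $\alpha$ and $\kappa\ge1$, the worst-case pooled correlation is thus $\Theta(\min\{1,p/\sqrt\kappa\})$. Unlike the counterexamples of Koh et al., this loss of correlation requires no selection of groups or of a test direction, and it affects every predictor of order $o(\sqrt\kappa)$.

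### 4.4 The difference between the Newton approximation and the actual effect

For a non-quadratic loss, gradient iterations no longer produce polynomials of low degree in $w$. A dimension-free guarantee still holds, but at a much slower rate.

**Theorem 2.** *Let $p\ge1$.*

*(a) Under Assumption 1, for every $0<\alpha<1$,*
$$R_p\le\frac{10\sqrt{1+\kappa}\,\log(4\sqrt{1+\kappa})}{p+1}.$$

*(b) There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $0<\alpha\le1/2$, some smooth convex losses satisfying Assumption 1 have*
$$R_p\ge c\min\{1,\sqrt\kappa/p\}.$$

Part (a) applies to actual retraining in logistic regression, and it needs no bound on third derivatives. In part (b), take $\alpha\kappa\ll1$. By Theorem 1, the Newton approximation of the example has additive error $O(\alpha\kappa)$. Yet a constant share of the actual effect is missed by every predictor of order at most $\sqrt\kappa$.

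Both theorems remain true if the denominator of $R_p$ is replaced by the error of the best constant predictor. The upper bounds are proved for any reference point, and $\hat\theta$ is the best constant in both constructions.

## 5 Discussion

For quadratic losses and independent removal, Theorem 1 is the best possible bound on $R_p$ in terms of $\sigma_{\max}/\lambda$ and $\alpha$. When $\alpha(1-\alpha)\kappa$ is large, an explanation of high correlation must use some further property of the data. The tree suggests two candidates, since its dimension is close to its sample size and its points have high leverage.

Some gaps remain. The tree has size exponential in $p$, and we do not know whether the exact constant can be approached by smaller datasets. Proposition 2 concerns Pearson correlation and does not bound rank correlation. The bounds in Theorem 2 differ by a factor of $\log\kappa$, and the lower bound uses purpose-built losses. Where does logistic regression lie between the rates of Theorems 1 and 2?

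## A Proofs

### A.1 Notation

Dividing the objective by $\lambda$, we assume $\lambda=1$. For vector-valued functions of $w$, write $(F,F')=\mathbb E\langle F(w),F'(w)\rangle$ and $\|F\|^2=(F,F)$. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis of the scalar functions, and those with $|S|\le p$ span the polynomials of degree at most $p$. Checking $w_i=0$ and $w_i=1$ gives
$$1-w_i=(1-\alpha)-s\chi_i,\qquad(1-w_i)\chi_i=-s+\alpha\chi_i.\tag{3}$$
Each $L_w$ is $1$-strongly convex and $(1+\kappa)$-smooth, so every predictor satisfies
$$\|P-\theta\|^2\le2\operatorname{Err}(P),\qquad\|\nabla L_w(P)\|^2\le2(1+\kappa)\operatorname{Err}(P).\tag{4}$$
In the upper bounds, $\theta^\circ$ is an arbitrary fixed vector, $\Delta(w)=\theta(w)-\theta^\circ$, and $g(w)=-\nabla L_w(\theta^\circ)$. The function $g$ has degree at most one. Bounds on $R_p$ follow by taking $\theta^\circ=\hat\theta$.

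### A.2 Bounding the error for quadratic losses

**Proof of Theorem 1(a).** Let $K$ be the operator $F(w)\mapsto K(w)F(w)$, and write $\|F\|_K^2=(F,KF)$. Then $K\Delta=g$ and $2\operatorname{Err}(P)=\|P-\theta\|_K^2$.

By (3), multiplication by $1-w_i$ equals $D_i-sF_i$. Here, on each pair $(\chi_S,\chi_{S\cup\{i\}})$ with $i\notin S$, the operator $D_i$ is $\operatorname{diag}(1-\alpha,\alpha)$ and $F_i$ swaps the two elements. Hence $K=K_0-K_1$, where
$$K_0=I+\sum_iD_i\otimes H_i,\qquad K_1=s\sum_iF_i\otimes H_i.$$
The operator $K_0$ is positive definite and block diagonal in the basis $\chi_S$. The operator $K_1$ raises degree by at most one. Since $I\succeq H/\kappa$,
$$K_0\pm\rho^{-1}K_1\succeq\sum_i\Big(\kappa^{-1}I+D_i\pm\frac s\rho F_i\Big)\otimes H_i.$$
On each pair, the operator in parentheses is
$$\frac1\kappa\begin{pmatrix}a&\pm\sqrt{ab}\\ \pm\sqrt{ab}&b\end{pmatrix}\succeq0.$$
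So $J=K_0^{-1}K_1=I-K_0^{-1}K$ has spectrum in $[-\rho,\rho]$. It is self-adjoint for $\|\cdot\|_K$, because $KJ=K-KK_0^{-1}K$ is symmetric.

Let $T_p$ be the Chebyshev polynomial and $r(x)=T_p(x/\rho)/T_p(1/\rho)$. Since $r(1)=1$, we can write $r(x)=1-(1-x)q(x)$ with $\deg q=p-1$. The predictor
$$P=\theta^\circ+q(J)K_0^{-1}g$$
has order $p$. As $K_0^{-1}g=(I-J)\Delta$, we have $\theta-P=r(J)\Delta$. On $[-\rho,\rho]$, $|r|\le1/T_p(\cosh\gamma)=\operatorname{sech}(p\gamma)$. Therefore $\operatorname{Err}(P)\le\operatorname{sech}^2(p\gamma)\operatorname{Err}(\theta^\circ)$.

For $p=1$ and $\theta^\circ=\hat\theta$, we have $q=1$ and $g=\alpha\sum_ig_i+\sum_i(w_i-\alpha)g_i$, which gives (2). ∎

### A.3 Characterizing the effects on the tree

In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. Let $k_v=1+\kappa(1-w_v)$. By (1), the objective on $\Theta$ is
$$L_w(t)=\tfrac12\mathcal B_w(t,t)-\beta\xi t_{\rm root},\qquad\mathcal B_w(t,t')=\sum_{j=1}^Dc_j\operatorname{avg}_j\big[k_ve_v(t)e_v(t')\big].$$
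On $\Theta$ we have $\mathcal B_w(t,t)\ge|t|^2$. The same formula defines $\mathcal B_w$ for all functions on the nodes, and there $|\mathcal B_w(t,t')|\le2(1+\kappa)|t||t'|$.

**Lemma 2.** *Fix any $z$, and let $\bar t^z$ be the orthogonal projection of $t^z$ onto $\Theta$. Then $\|\bar t^z-t^z\|^2=O(1/m)$. Moreover, there is $\epsilon(w)\in\Theta$ with $\|\epsilon\|^2=O(1/m)$ such that*
$$\mathcal B_w(\bar t^z,t)=\sum_{j=0}^D(\Lambda z)_j\operatorname{avg}_j(\pi_vt_v)+\langle\epsilon(w),t\rangle\qquad\text{for all }t\in\Theta.$$

*Proof.* Let $\bar\chi_u$ be the mean of $\chi_v$ over the children $v$ of $u$. By independence, $\mathbb E(\pi_u\bar\chi_u)^2=1/m$. If those children have depth $j$, the projection subtracts $z_j\pi_u\bar\chi_u$ from each of them. This proves the first claim.

By (3), $k_v=a-s\kappa\chi_v$ and $k_v\chi_v=b\chi_v-s\kappa$. Using $s\kappa=\rho\sqrt{ab}$, we get
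$$k_ve_v(t^z)=\pi_u\Big[\sqrt a\,(z_{j-1}-\rho z_j)+\sqrt b\,(z_j-\rho z_{j-1})\chi_v\Big].$$
Multiply by $e_v(t)$ and average over depth $j$. The term containing $\pi_ut_v$ without $\chi_v$ vanishes, because $t$ sums to zero over siblings. What remains is
$$(z_{j-1}-\rho z_j)\operatorname{avg}_{j-1}(\pi_ut_u)+(z_j-\rho z_{j-1})\Big[\operatorname{avg}_j(\pi_vt_v)+\sqrt{b/a}\,\operatorname{avg}_{j-1}(\pi_u\bar\chi_ut_u)\Big].$$
Multiplying by $c_j$ and summing over $j$, the first two averages give the stated main term. The third is a linear functional of $t$ whose squared norm has mean $O(1/m)$. Replacing $t^z$ by $\bar t^z$ adds another such functional, since $\mathcal B_w$ is bounded. ∎

**Proof of Lemma 1.** Optimality gives $\mathcal B_w(\theta(w),t)=\beta\xi t_{\rm root}$ for $t\in\Theta$. By Lemma 2, $\mathcal B_w(\theta(w)-\xi\bar t^z,t)=-\xi\langle\epsilon(w),t\rangle$. Taking $t=\theta(w)-\xi\bar t^z$ and using $|\xi|\le1$ gives $|t|\le|\epsilon(w)|$. The first claim of Lemma 2 completes the proof. ∎

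**Proof of Theorem 1(b).** Take $D=p$, $c_1=\dots=c_p=1$ and $\beta=\tanh\gamma\,\sinh(p\gamma)$. Define
$$z_j=\cosh((p-j)\gamma),\qquad y_j=\cosh(j\gamma).$$
The addition formula for $\cosh$ gives $\Lambda z=(\beta,0,\dots,0)$ and $\Lambda y=(0,\dots,0,\beta)$. Let $\beta'=\beta\,\mathbb E\xi^2>0$. By Lemma 1,
$$2\operatorname{Err}(\hat\theta)=\mathbb E\,\mathcal B_w(\theta,\theta)=\beta\,\mathbb E[\xi\theta_{\rm root}]=\beta'\cosh(p\gamma)+o(1).\tag{5}$$

We test predictors against $Y=\xi\bar t^y$. By Lemma 2, every $\Theta$-valued function $F$ satisfies
$$\mathbb E\,\mathcal B_w(Y,F)=\beta\operatorname{avg}_p\mathbb E[\xi\pi_vF_v]+O(m^{-1/2})\|F\|.\tag{6}$$
The main term is at most $\beta\nu_p^{-1/2}\|F\|$ in absolute value, so it changes by $o(1)$ when $F$ changes by $o(1)$ in norm. Taking $F=Y$ gives
$$\mathbb E\,\mathcal B_w(Y,Y)=\beta'\cosh(p\gamma)+o(1).$$

Now let $P$ be the optimal order-$p$ predictor and take $F=\theta-P$. By (4) and (5), $\|F\|=O(1)$. For a leaf $v$, the function $\xi\pi_v=s(\chi_+-\chi_-)\pi_v$ is a combination of basis functions of degree $p+1$, so it is orthogonal to $P_v$. Lemma 1, (6) and $z_p=1$ then give
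$$\mathbb E\,\mathcal B_w(Y,\theta-P)=\beta'+o(1).$$
By Cauchy–Schwarz for the form $\mathbb E\,\mathcal B_w$,
$$2\operatorname{Err}(P)\ge\frac{\beta'}{\cosh(p\gamma)}-o(1).$$
Dividing by (5) gives $R_p\ge\operatorname{sech}^2(p\gamma)-o(1)$. Choose $m$ large, and then $\delta$ small as in Section 3. ∎

### A.4 Arbitrary groups, influence, and test predictions

**Proof of Corollary 1.** The spectrum of $K(w)$ lies in $[1,1+\kappa]$, and $\cosh\gamma_{1/2}=(2+\kappa)/\kappa$. Write
$$r(x)=\frac{T_p\big((2+\kappa-2x)/\kappa\big)}{T_p\big((2+\kappa)/\kappa\big)}=1-xq(x).$$
Since $K(w)$ and $g(w)$ are affine in $w$, the predictor $P(w)=\theta^\circ+q(K(w))g(w)$ has order $p$. For every $w$,
$$\theta(w)-P(w)=r(K(w))\Delta(w),\qquad\|r(K(w))\|_{\rm op}\le\operatorname{sech}(p\gamma_{1/2}).\tag{7}$$
As $r(K(w))$ commutes with $K(w)$, the same contraction holds in the norm defined by $K(w)$. Averaging over $w$ gives the bound. Sharpness is Theorem 1(b) at $\alpha=1/2$. ∎

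**Proof of Proposition 1.** Take $\theta^\circ=\hat\theta$. Then $\theta(w)-P_t(w)=(I-tK(0)^{-1}K(w))\Delta(w)$. The matrix $K(0)^{-1}K(w)$ is self-adjoint for the inner product defined by $K(w)$, and its spectrum lies in $[1/(1+\kappa),1]$. The choice $t=2(1+\kappa)/(2+\kappa)$ gives the upper bound.

For the lower bound, take two points in $\mathbb R^2$ with features $(\sqrt\kappa,0)$ and $(0,\delta)$. Choose their labels so that $\hat\theta=(\sqrt{1+\kappa},1)$. Removing point $i$ changes coordinate $i$ by $-\hat\theta_i$ and leaves curvature $1$ there, while influence predicts the change $-\hat\theta_i/(1+|x_i|^2)$. So the error ratio is
$$\frac{(1+\kappa)\big(1-\frac t{1+\kappa}\big)^2+\big(1-\frac t{1+\delta^2}\big)^2}{2+\kappa}.$$
Its minimum over $t$ tends to $\kappa^2/(2+\kappa)^2$ as $\delta\to0$. ∎

**Proof of Proposition 2.** Orthogonal projection onto polynomials of degree at most $p$ is linear, and $\mathbb Exx^\top=I$. Hence
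$$1-r_p^2=\min_{\deg P\le p}\|\theta-P\|^2\big/\|\theta-\mathbb E\theta\|^2.$$
The first claim is (7) with $\theta^\circ=\mathbb E\theta$.

For the second, use the tree with $D=p+1$, $c_1=\dots=c_p=1$ and $c_{p+1}=W=\coth(p\gamma)\coth\gamma$. Set
$$z_j=\frac{\sinh((2p-j)\gamma)}{\sinh(p\gamma)}\quad(0\le j\le p),\qquad z_{p+1}=\rho.$$
The addition formula gives $(\Lambda z)_j=0$ for $0<j<p$. Since $z_p=1$, we also have $(\Lambda z)_{p+1}=0$ and
$$(\Lambda z)_p=W\tanh^2\gamma-\coth(p\gamma)\tanh\gamma=0.$$
So Lemma 1 applies with $\beta=z_0-\rho z_1>0$.

The part of $\xi t^z$ at depth $j$ has pure degree $j+1$ and squared norm $\nu_jz_j^2\,\mathbb E\xi^2$. Let $\nu=1/a+1/b$. Since $0<z_j\le z_0=2\cosh(p\gamma)$,
$$\sum_{j<p}\nu_jz_j^2\le4p\nu\cosh^2(p\gamma),\qquad\sum_{j\ge p}\nu_jz_j^2\ge\frac Wa+\frac{W\rho^2}b\ge\nu W\rho^2.$$
Therefore
$$\lim_{m\to\infty}\frac{r_p^2}{1-r_p^2}\le\frac{4p\cosh^2(p\gamma)}{W\rho^2}=p\sinh(2\gamma)\sinh(2p\gamma)\le\sinh^2(2p\gamma).$$
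This gives $\lim_m r_p\le\tanh(2p\gamma)$. Again choose $m$ large and then $\delta$ small. ∎

### A.5 Bounding the error for convex losses

Fix $\eta\in[0,1]$. Obtain $w'$ from $w$ by resampling each coordinate independently with probability $\eta$, and let $\mathcal SF(w)=\mathbb E[F(w')\mid w]$. The operator $\mathcal S$ is self-adjoint and multiplies $\chi_S$ by $(1-\eta)^{|S|}$. We first bound the cost of smoothing the retrained parameters.

**Lemma 3.** *Under Assumption 1, with $\zeta=\eta\sqrt{1+\kappa}$, we have $\operatorname{Err}(\mathcal S\theta)\le(4\zeta+\zeta^2)\operatorname{Err}(\theta^\circ)$.*

*Proof.* Write $G=\operatorname{Err}(\theta^\circ)$ and $\theta=\theta(w)$. Let $\partial_i\theta=\theta(w_{-i},1)-\theta(w_{-i},0)$, which does not depend on $w_i$.

Given $w_i=0$, we have $w_i'=1$ with probability $\eta\alpha$. Average over $w_i'$ inside $\ell_i$, and apply Jensen's inequality to the other coordinates. Since $w'_{-i}$ has the law of $w_{-i}$ and is independent of $w_i$,
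$$\mathbb E[(1-w_i)\ell_i(\mathcal S\theta)]\le\mathbb E[(1-w_i)\ell_i(\theta+\eta\alpha\,\partial_i\theta)].$$
Also $\|\mathcal S\theta\|\le\|\theta\|$. Writing $|v|_{H_i}^2=v^\top H_iv$, Assumption 1 now gives $\operatorname{Err}(\mathcal S\theta)\le\eta A_1+\eta^2A_2/2$, where
$$A_1=\alpha\sum_i\mathbb E\big[(1-w_i)\langle\nabla\ell_i(\theta),\partial_i\theta\rangle\big],\qquad A_2=\alpha^2\sum_i\mathbb E\big[(1-w_i)|\partial_i\theta|_{H_i}^2\big].$$

Given $w_{-i}$, the variance of $\Delta$ in the seminorm $|\cdot|_{H_i}$ is $s^2|\partial_i\theta|_{H_i}^2$. Hence, by (4),
$$A_2=\alpha\sum_is^2\,\mathbb E|\partial_i\theta|_{H_i}^2\le\sum_i\mathbb E|\Delta|_{H_i}^2\le\kappa\|\Delta\|^2\le2\kappa G.$$

In $A_1$, split $\nabla\ell_i(\theta)$ into $\nabla\ell_i(\theta^\circ)$ and the remainder. Since $\mathbb E[(w_i-\alpha)\Delta]=s^2\,\mathbb E\partial_i\theta$, the first part contributes
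$$\sum_i\mathbb E\big[(w_i-\alpha)\langle\nabla\ell_i(\theta^\circ),\Delta\rangle\big]=(g-\mathbb Eg,\Delta)\le\|g\|\|\Delta\|\le2\sqrt{1+\kappa}\,G.$$

For the remainder, let $B_i=\ell_i(\theta^\circ)-\ell_i(\theta)-\langle\nabla\ell_i(\theta),\theta^\circ-\theta\rangle\ge0$. Because $\nabla L_w(\theta)=0$,
$$G=\tfrac12\|\Delta\|^2+\sum_i\mathbb E[(1-w_i)B_i].$$
Bound $\ell_i(\theta^\circ+tv)$ from below by the tangent at $\theta$, and from above by its expansion at $\theta^\circ$ with Hessian $H_i$. This yields
$$t\langle\nabla\ell_i(\theta)-\nabla\ell_i(\theta^\circ),v\rangle\le B_i+\tfrac12t^2|v|_{H_i}^2\qquad(t\in\mathbb R),$$
so the inner product is at most $\sqrt{2B_i}\,|v|_{H_i}$. By Cauchy–Schwarz, the remainder contributes at most $\sqrt{2GA_2}\le2\sqrt\kappa\,G$. Thus $A_1\le4\sqrt{1+\kappa}\,G$, and the lemma follows. ∎

**Proof of Theorem 2(a).** Set $\eta=\log(4\sqrt{1+\kappa})/(p+1)$ and $\zeta=\eta\sqrt{1+\kappa}$. Let $P$ be the optimal order-$p$ predictor. We show that $\operatorname{Err}(P)\le10\zeta\operatorname{Err}(\theta^\circ)$. This is trivial if $\zeta>1$, so assume $\zeta\le1$.

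By optimality, $u(w)=\nabla L_w(P(w))$ is orthogonal to all polynomials of degree at most $p$. Hence $(u,\mathcal SP-P)=0$ and $\|\mathcal Su\|\le e^{-\eta(p+1)}\|u\|$. By convexity and (4),
$$\begin{aligned}\operatorname{Err}(\mathcal S\theta)&\ge\operatorname{Err}(P)+(u,\mathcal S\theta-P)=\operatorname{Err}(P)+(\mathcal Su,\theta-P)\\&\ge\big(1-2\sqrt{1+\kappa}\,e^{-\eta(p+1)}\big)\operatorname{Err}(P)=\tfrac12\operatorname{Err}(P).\end{aligned}$$
Lemma 3 bounds the left side by $5\zeta\operatorname{Err}(\theta^\circ)$. ∎

### A.6 The lower bound for convex losses

**Proof of Theorem 2(b).** Let $d=\lfloor\kappa/2\rfloor$ and $\omega^2=C(p+\sqrt d)$. The absolute constants $C\ge4$ and $\kappa_0\ge4$ will be taken large.

*Step 1: the losses.* Fix a smooth convex $h:\mathbb R\to\mathbb R$ with $h=0$ on $(-\infty,0]$, $h'=1$ on $[2,\infty)$, and $h''\le1$. Let
$$q(x)=\frac{x^2}2+\frac{1-\cos\omega x}{\omega^2}.$$
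Then $x^2/2\le q\le x^2$, $|q'|\le2|x|$ and $0\le q''\le2$. Let $\mu\in[1/2,1]$ be the mean of $q$ under the standard normal law. On $\mathbb R^d$, define
$$Z(x)=\frac1{\sqrt d}\sum_{k=1}^d(q(x_k)-\mu),\qquad\psi(x)=\frac{|x|^2}{2d}+\frac{h(Z(x))}{52}.$$
Wherever $h''(Z)\ne0$ we have $Z\le2$, so $|\nabla Z|^2\le\frac8d\sum_kq(x_k)\le24$. Hence
$$0\preceq\nabla^2(h\circ Z)=h'(Z)\nabla^2Z+h''(Z)\nabla Z\nabla Z^\top\preceq26I,$$
and $I/d\preceq\nabla^2\psi\preceq I$. Also $\psi(0)=0$ and $\nabla\psi(0)=0$. The convex conjugate $\varphi=\psi^*$ is therefore smooth, with $I\preceq\nabla^2\varphi\preceq dI$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$.

Take $m$ training points, each with loss $(\varphi(\theta)-|\theta|^2/2)/((1-\alpha)m)$. For each coordinate $k$, add an even number $N$ of points with linear losses $(-1)^j\theta_k/(s\sqrt N)$, $j=1,\dots,N$. Assumption 1 holds because $d/(1-\alpha)\le\kappa$. The linear losses cancel, so $\hat\theta=0$. After removal,
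$$L_w(\theta)=\tfrac12|\theta|^2+\tau\big(\varphi(\theta)-\tfrac12|\theta|^2\big)-\langle g,\theta\rangle,\qquad g_k=\frac1{\sqrt N}\sum_{j=1}^N(-1)^j\chi_{kj},$$
where $\tau$ is the number of retained nonlinear points divided by $(1-\alpha)m$.

*Step 2: a dual bound.* Let $\psi_\tau$ be the conjugate of the first two terms of $L_w$. It is continuous in $\tau$, with $0\le\psi_\tau(x)\le|x|^2/2$ and $\psi_1=\psi$. We have $\min L_w=-\psi_\tau(g)$, so $\operatorname{Err}(\hat\theta)=\mathbb E\psi_\tau(g)$. Define
$$u_k=-\frac{\sin(\omega g_k)}{2\omega}.$$
Fenchel's inequality gives $L_w(P)\ge-\psi_\tau(g+u)+\langle u,P\rangle$. For the optimal order-$p$ predictor, (4) gives $\|P\|\le\|P-\theta\|+\|\theta\|\le(8\operatorname{Err}(\hat\theta))^{1/2}$. Writing $\Pi$ for the projection onto degree at most $p$, we obtain
$$\operatorname{Err}(P)\ge\mathbb E[\psi_\tau(g)-\psi_\tau(g+u)]-\|\Pi u\|\big(8\operatorname{Err}(\hat\theta)\big)^{1/2}.\tag{8}$$

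The function $e^{\mathrm i\omega g_k}$ is a product of $N$ independent factors of modulus one. Each factor has squared norm $v_N=1-|\mathbb Ee^{\mathrm i\omega\chi/\sqrt N}|^2$ at degree one, and $Nv_N\to\omega^2$. Therefore
$$\|\Pi e^{\mathrm i\omega g_k}\|^2=\Pr[\operatorname{Bin}(N,v_N)\le p]\le2^p(1-v_N/2)^N\longrightarrow2^pe^{-\omega^2/2}.$$
Taking imaginary parts and using $d\le\omega^4$ and $2^p\le e^{\omega^2/4}$, we get, for large $C$,
$$\limsup_{N\to\infty}\sqrt8\,\|\Pi u\|\le\sqrt2\,\omega e^{-\omega^2/8}\le\omega^{-2}.$$

Now let $m\to\infty$, so that $\tau\to1$ in probability, and then let $N\to\infty$. The vector $g$ converges in law to a standard Gaussian, with bounded fourth moments, and the integrands grow at most quadratically. So the expectations converge. From here on, $g$ denotes a standard Gaussian vector and $Z=Z(g)$. Since $\mathbb Eh(Z)\le\mathbb E|Z|\le\sqrt3$, we have $\mathbb E\psi(g)\in[1/2,1]$. By (8),
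$$\lim\operatorname{Err}(\hat\theta)\in[\tfrac12,1],\qquad\liminf\operatorname{Err}(P)\ge\mathbb E[\psi(g)-\psi(g+u)]-\omega^{-2}.\tag{9}$$

*Step 3: the Gaussian estimate.* We have $\mathbb E[g_ku_k]=-e^{-\omega^2/2}/2<0$ and $|u_k|\le1/(2\omega)$. So replacing $g$ by $g+u$ raises the mean of the quadratic part of $\psi$ by at most $1/(8\omega^2)$.

Next, $q'(g_k)=g_k-2u_k$ and $q''\le2$ give $q(g_k+u_k)\le q(g_k)+g_ku_k-u_k^2$. Thus $Z(g+u)\le Z+X-Y$, where
$$X=\frac1{\sqrt d}\sum_kg_ku_k,\qquad Y=\frac1{\sqrt d}\sum_ku_k^2.$$
As $h$ is nondecreasing and $h''\le1$,
$$h(Z)-h(Z(g+u))\ge h'(Z)Y-h'(Z)X-X^2-Y^2.\tag{10}$$
We bound these terms in turn. Let $Z_-=Z-q(g_1)/\sqrt d$, which is at most $Z$ and is independent of $g_1$.

For $\omega\ge2$, the variables $q(g_k)$ have standard deviation at least $1/\sqrt2-1/4$ and uniformly bounded third moments. By the Berry–Esseen theorem, $\Pr[Z_-\ge2]\ge c'$ for an absolute $c'>0$ once $\kappa_0$ is large. Also $\mathbb Eu_1^2=(1-e^{-2\omega^2})/(8\omega^2)\ge1/(10\omega^2)$. By symmetry and the monotonicity of $h'$,
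$$\mathbb E[h'(Z)Y]\ge\sqrt d\;\mathbb Eh'(Z_-)\,\mathbb Eu_1^2\ge\frac{c'\sqrt d}{10\omega^2}.$$

For the second term, condition on $Z_-$ and put $f(x)=h'(Z_-+q(x)/\sqrt d)-h'(Z_-)$. Then $|f(x)|\le x^2/\sqrt d$ and $|f'(x)|\le2|x|/\sqrt d$. The contribution of $h'(Z_-)$ is nonpositive, because $\mathbb E[g_1u_1]<0$. With $\phi$ the standard normal density, one integration by parts gives
$$\mathbb E[h'(Z)X]\le\sqrt d\;\mathbb E[f(g_1)g_1u_1]\le\frac{\sqrt d}{2\omega^2}\,\mathbb E\int\big|(xf(x)\phi(x))'\big|\,dx\le\frac{\mathbb E[3g_1^2+g_1^4]}{2\omega^2}=\frac3{\omega^2}.$$

Finally, for large $C$,
$$\mathbb EX^2\le\frac1{4\omega^2}+\frac{de^{-\omega^2}}4\le\frac1{\omega^2},\qquad Y^2\le\frac d{16\omega^4}\le\frac{\sqrt d}{16C\omega^2}\le\frac{c'\sqrt d}{20\omega^2}.$$

Substituting these bounds into (10) and adding the quadratic part,
$$\mathbb E[\psi(g)-\psi(g+u)]\ge\frac1{52\omega^2}\Big(\frac{c'\sqrt d}{20}-4\Big)-\frac1{8\omega^2}\ge\frac{c''\sqrt d-1}{\omega^2},\qquad c''=\frac{c'}{1040}.$$
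Take $\kappa_0$ so large that $c''\sqrt d\ge4$. By (9), some finite $N$ and $m$ give
$$R_p\ge\frac{c''\sqrt d}{4\omega^2}=\frac{c''}{4C}\cdot\frac{\sqrt d}{p+\sqrt d}\ge c\min\{1,\sqrt\kappa/p\}.\qquad∎$$
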